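# Prioritizing Hepatitis C Treatment under Transmission: An Index Theorem for Deterministic Multi-Group Epidemics

Claude

*Autonomous unpublished manuscript*

Index policies for hepatitis C treatment in prisons are derived by assuming that patients do not infect one another. With transmission and reinfection, the problem no longer separates across patients and becomes nonconvex. We show that an exactly optimal priority index nevertheless exists. Our setting is a deterministic, discrete-time epidemic with any number of groups, linear health and treatment costs, and monotone transmission with diminishing increments. It includes the standard susceptible–infected–susceptible model with arbitrary contacts, migration and imperfect cure. We obtain three main results. 1) One ranking of group–year pairs gives a globally optimal plan at every treatment price, and it can be computed to any accuracy in polynomial time. 2) If the model is time-invariant and every group has prevalence at least $\eta>0$ before each round of treatment, one fixed ranking of groups is optimal in the long run among all dynamic plans. This holds for every price, every initial prevalence, and every annual budget whose unspent part rolls over. The computing time is then also polynomial in $1/\eta$. 3) If the budget does not roll over, the problem is NP-hard. The positive results follow from a dominance theorem: a lottery over nested all-or-nothing plans matches or improves on any lottery over plans, in expected infection and expected treatment, in every group and year at once.

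*Key words:* hepatitis C; treatment prioritization; treatment as prevention; indexability; epidemic control; hidden convexity.

## 1. Introduction

Hepatitis C virus (HCV) is about ten times as prevalent in U.S. prisons as in the general population. Current drugs cure most patients, but their cost forces prison systems to decide who is treated first (Ayer et al. 2019). A cure gives no immunity. Treating an injection drug user (IDU) may therefore prevent several further infections, or it may be undone within a year.

Ayer et al. (2019) model this decision as a restless bandit. They prove indexability and propose a score that prisons can implement. To make patients independent, their analytical model excludes transmission inside the prison and represents transmission after release by fixed lump sums. They identify the absence of in-prison transmission as a limitation. This leaves open whether a priority score can be justified when the infections that a cure prevents, and the risk that it is undone, depend on who else is treated.

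There are reasons to expect a negative answer. Whittle's index is defined by pricing treatment and solving one problem per patient. Under transmission, pricing does not separate the patients. Cures can be complements, since curing one group protects the cures given to another. They can also be substitutes, since an early cure makes a later one unnecessary. The objective is neither convex in the amounts of treatment nor submodular in the set of groups treated.

In this study, we give a positive answer for deterministic multi-group epidemics with linear costs and monotone transmission with diminishing increments (Condition 1).

First, the coupled problem is indexable. Each group–year pair has an index, and at every price it is globally optimal to treat the pairs whose index exceeds the price. A single convex program yields all the indices (Theorem 2).

Second, suppose the model is time-invariant and every group receives some infection from outside (Condition 2). Then a fixed ranking of groups is optimal in the long run among all dynamic plans. The same ranking is optimal for every annual budget, provided that unspent funds roll over (Theorem 3).

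Third, both provisos matter. The problem is NP-hard if funds do not roll over, and it is NP-hard if increments need not diminish (Proposition 2).

The main idea is a change of variables. We describe a randomized plan by the expected amount of treatment in each group and year. Given these amounts, the best randomized plan can be built in one forward pass, by always spending on the least infected scenarios first. Its burden is a convex function of the amounts (Theorem 1).

We review related work in §2 and formulate the model in §3. We treat the finite horizon in §4, and the long run and budgets in §5. In §6 we consider the priority of IDUs, and in §7 we discuss limitations.

## 2. Literature Review

Our work relates to the optimal treatment of susceptible–infected–susceptible (SIS) epidemics. Goldman and Lightwood (2002) analyze one population. Rowthorn et al. (2009) study two interconnected regions and recommend favoring the less infected one. Anderson et al. (2012) are closest to our problem. They allow any finite number of groups, explain why nonconvexity obstructs the standard methods, and give conditions under which a tight budget should go to one group at a time. For HCV, Martin et al. (2011) quantify the preventive effect of treating IDUs, and de Vos et al. (2015) show that the preferred risk group depends on prevalence. To our knowledge, neither an index theorem nor a polynomial-time global algorithm was known for treatment paid per patient under arbitrary contact patterns.

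A second stream identifies tractable control problems. The decay rate of an epidemic near the disease-free state can be optimized by geometric programming (see Nowzari et al. 2016). Watkins and Pappas (2018) reduce a predictive-control step for protective resources to submodular minimization. Minimizing an increasing convex cost is a convex problem when the dynamics are monotone and convex (Rantzer and Bernhardsson 2014, Kircher and Zhang 2019). Saturating transmission has the opposite curvature. Extensions of the restless bandit of Whittle (1988) to interacting arms include Ou et al. (2022) and Herlihy and Dickerson (2023), who study spillovers from interventions.

Finally, our method draws on submodular analysis. Extending a set function along chains is due to Edmonds (1970) and Lovász (1983), and Bach (2019) treats continuous domains. For submodular objectives, nested solutions follow from Topkis (1978), and one convex program finds them all (Fujishige 1980). Our objective is not submodular, so we build the chains from expected amounts of treatment rather than from probabilities of treatment. Lemma 1 is a form of the rearrangement inequalities of Lorentz (1953) and Fan and Lorentz (1954). Lemma 4 is a standard argument for concave operators (Krasnosel'skii 1964). We prove both for completeness.

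## 3. Background and Model Formulation

The population is divided into groups $a=1,\dots,n$, for example by facility, IDU status, age and remaining sentence. Community groups may be included. Decisions are made in years $t=1,\dots,T$. We call a pair $i=(t,a)$ a *cell*. Inequalities between vectors are componentwise.

- $x_t\in[0,1]^n$: the prevalences after treatment in year $t$. The initial vector $x_0$ is given.
- $p_t=g_t(x_{t-1})$: the prevalences before treatment. The map $g_t:[0,1]^n\to[0,1]^n$ describes transmission, admission, release and migration.
- $u_t$: the share of each group offered treatment, with $0\le u_t\le p_t$.
- $q_a\in[0,1]$: the probability that an offer results in a cure. It covers both uptake and drug failure. Thus $x_{t,a}=p_{t,a}-q_au_{t,a}$.
- $w_i\ge0$ and $c_i\ge0$: the health loss per unit of prevalence and the cost per unit of treatment. They include group sizes and any discounting.

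A *plan* is a feasible sequence $u$. Its burden and spending are
$$H=\sum_i w_ix_i,\qquad C=\sum_i c_iu_i .$$
For a set $S$ of cells, the *plan $S$* has $u_i=p_i$ for $i\in S$ and $u_i=0$ otherwise. We write $H(S)$ and $C(S)$ for its burden and spending. Both are at most $K=\max\{1,\sum_iw_i,\sum_ic_i\}$.

The *problem at price $\lambda\ge0$* is to minimize $H+\lambda C$ over all plans. Let $V(\lambda)$ be its value. This is the usual cost-effectiveness objective, and $\lambda$ plays the role of Whittle's subsidy.

**Condition 1.** *Every component $f$ of every $g_t$ is Lipschitz and nondecreasing, and has diminishing increments:*
$$f(x+\delta)-f(x)\ \ge\ f(y+\delta)-f(y)\qquad\text{for }0\le x\le y\le y+\delta\le\mathbf 1. \tag{1}$$

The condition says that an additional case causes fewer new cases when infection is already widespread. It holds for the discrete-time version of the multi-group SIS model of Lajmanovich and Yorke (1976), with migration:
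$$g_a(x)=\gamma_a+\sum_bR_{ab}\Big[x_b+(1-x_b)\,h_b\Big(\sum_kB_{bk}x_k\Big)\Big]. \tag{2}$$
Here $\gamma_a\ge0$ represents infected admissions, and $R\ge0$ describes movement between groups, with $\gamma_a+\sum_bR_{ab}\le1$. The contact matrix $B\ge0$ is arbitrary. Each $h_b:[0,\infty)\to[0,1]$ is concave, nondecreasing and Lipschitz, such as $1-e^{-z}$ or $\min\{1,z\}$.

To check (1), write the bracket as $1-AA'$, where $A=1-x_b$ and $A'=1-h_b$. Then
$$(AA')(x)-(AA')(x+\delta)=[A(x)-A(x+\delta)]A'(x)+A(x+\delta)[A'(x)-A'(x+\delta)],$$
and all four factors on the right are nonnegative and nonincreasing in $x$.

The expected patient flows of Ayer et al. (2019) are the case $h_b=0$. There is one group for each treatable state, and $x_a$ is the number of patients in that state divided by a fixed upper bound. Let the weight of a patient be the discounted loss in quality-adjusted life years (QALYs) from postponing a cure by one year. By telescoping, $H$ is then a constant minus total QALYs. These weights are nonnegative as long as postponing a cure is never beneficial.

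For running times, we take the data to be rational. We assume that $g_t$ can be evaluated to any number of bits in polynomial time. The input includes a Lipschitz constant $\ell\ge1$ for its components with respect to the $\ell_1$ norm.

## 4. Hidden Convexity and Indexability

The function $S\mapsto H(S)+\lambda C(S)$ need not be submodular. Take one group, two years, $g(x)=x$, $x_0=q=c_1=c_2=w_2=1$ and $w_1=0$. The empty plan has value $1$ and the other three have value $\lambda$, which violates submodularity for $\lambda<1$.

In §4.1 we establish a different source of convexity, and in §4.2 we use it to construct the index. Proofs not given in the text are in Appendix A.

### 4.1. Dominance of Nested Plans

A *step function* is a function on $[0,1)$ that is constant on finitely many intervals $[\alpha,\alpha')$ covering $[0,1)$. A *lottery* is a step function from *scenarios* $\omega\in[0,1)$ to plans. Expectations are integrals over $\omega$.

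For a real step function $y$ with nondecreasing rearrangement $y^\uparrow$, define its Lorenz curve
$$L_y(s)=\int_0^s y^\uparrow=\min\Big\{\int\varphi y:\ 0\le\varphi\le1,\ \int\varphi=s\Big\},\qquad 0\le s\le1. \tag{3}$$

**Definition 1.** We write $y\preceq y'$ if $L_y(s)\le L_{y'}(s)$ for all $s$. For vectors, this is required in each component.

Taking $s=1$ shows that $y\preceq y'$ implies $\int y\le\int y'$. The next two lemmas show that this order survives both transmission and treatment.

**Lemma 1.** *Let $g$ satisfy Condition 1, and let $X$ and $y$ be step functions with values in $[0,1]^n$. If $X$ is nondecreasing and $X\preceq y$, then $g(X)$ is nondecreasing and $g(X)\preceq g(y)$.*

**Lemma 2.** *Let $P\ge0$ be a nondecreasing real step function, $m\ge0$ and $q\in[0,1]$. Put*
$$\tau=\max\Big\{s\in[0,1]:\int_0^sP\le m\Big\},\qquad U=P\,\mathbf 1_{[0,\tau)},\qquad X=P-qU. \tag{4}$$
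*Then $X$ is nondecreasing, $\int U\le m$, and*
$$L_X(s)=\Gamma(L_P(s)),\qquad\text{where }\Gamma(z)=\max\{(1-q)z,\ z-qm\}. \tag{5}$$
*Moreover, $X\preceq p-qu$ for all step functions $p,u$ with $P\preceq p$, $0\le u\le p$ and $\int u\le m$.*

Lemma 1 says that it is best for all groups to have low prevalence in the same scenarios. Lemma 2 says that treatment should go to those scenarios first, and that doing so keeps the groups aligned. We now apply the two steps year by year.

**Definition 2 (Sweep).** Let $m=(m_i)\in[0,1]^{nT}$. Start from $X_0\equiv x_0$. For $t=1,\dots,T$, put $P_t=g_t(X_{t-1})$, and apply (4) in each cell $i=(t,a)$ to $(P_i,m_i,q_a)$, obtaining $\tau_i$, $U_i$ and $X_i$. The resulting lottery is the *sweep of $m$*. We write $L_i(s;m)=\int_0^sX_i$.

In scenario $\omega$, the sweep follows the plan
$$S_m(\omega)=\{i:\tau_i>\omega\}.$$
It is therefore a lottery over at most $nT+1$ nested sets. It does not depend on $w$ or $c$.

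**Theorem 1.** *Suppose Condition 1 holds.*

*(a) If a lottery has $\int u_i\le m_i$ in every cell, then the sweep of $m$ satisfies $\int U_i\le m_i$, $P_i\preceq p_i$ and $X_i\preceq x_i$ in every cell.*

*(b) For every $i$ and $s$, the function $m\mapsto L_i(s;m)$ is convex.*

*Proof.* (a) Suppose $X_{t-1}$ is nondecreasing and $X_{t-1}\preceq x_{t-1}$, which is true for $t=1$. By Lemma 1, $P_t$ is nondecreasing and $P_t\preceq p_t$. By Lemma 2, $X_t$ is nondecreasing, $X_t\preceq x_t$ and $\int U_t\le m_t$. The claim follows by induction.

(b) Consider the lottery that follows the sweep of $m$ with probability $\alpha$, and the sweep of $m'$ otherwise. Its expected treatment is at most $m''=\alpha m+(1-\alpha)m'$. In (3), let $\varphi$ select the scenarios $[0,s)$ of each of the two sweeps. Together with (a), this gives
$$L_i(s;m'')\le L_{x_i}(s)\le\alpha L_i(s;m)+(1-\alpha)L_i(s;m').\qquad\square$$

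### 4.2. Indexability and Computation of the Index

The next lemma says that the sweep is numerically stable.

**Lemma 3.** *Under Condition 1, $|L_i(s;m)-L_i(s;m')|\le(3n\ell)^T\|m-m'\|_\infty$. Given rational $m$ and $\delta>0$, one can compute the following in time polynomial in the input length, $T$ and $\log(1/\delta)$: the functions $X_i$ within $\delta$ in $L^1$, and cutoffs $\hat\tau$ such that the lottery $\omega\mapsto\{i:\hat\tau_i>\omega\}$ has prevalences and treatments within $\delta$ in $L^1$ of those of the sweep.*

We can now state the main result of this section.

**Theorem 2.** *Suppose Condition 1 holds.*

*(a) There are indices $W_i\in[0,\infty]$ such that, for every $\lambda\ge0$, the plan $\{i:W_i>\lambda\}$ minimizes $H+\lambda C$ over all plans.*

*(b) Given $\varepsilon\in(0,1]$, one can compute an ordering of the cells such that, for every $\lambda\ge0$, some initial segment $S$ satisfies*
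$$H(S)+\lambda C(S)\le V(\lambda)+\varepsilon(1+\lambda).$$
*The time is polynomial in the input length, $T$ and $\log(1/\varepsilon)$.*

*Proof.* Apply Theorem 1(a) to a single plan $u$, with $m=u$. It shows that at each price some set $S$ does at least as well as $u$. Hence it suffices to optimize over sets. Let
$$v(\theta)=\min_S\{\theta H(S)+C(S)\},$$
so that $V(\lambda)=\lambda v(1/\lambda)$ for $\lambda>0$. The function $v$ is concave and has finitely many linear pieces.

Fix $\Theta>0$ and put $\theta(\omega)=\Theta(1-\omega)$. Define
$$\Psi(m)=\Theta\sum_iw_i\int_0^1L_i(s;m)\,ds+\sum_ic_im_i,\qquad m\in[0,1]^{nT}. \tag{6}$$
This function is convex by Theorem 1(b). Since $\int_0^1L_i(s;m)\,ds=\int(1-\omega)X_i$ and $\int U_i\le m_i$,
$$\Psi(m)\ \ge\ \int\big[\theta(\omega)H(S_m(\omega))+C(S_m(\omega))\big]d\omega\ \ge\ \int v(\theta(\omega))\,d\omega. \tag{7}$$

Conversely, take a lottery that follows, in scenario $\omega$, a set attaining $v(\theta(\omega))$. Let $m=\int u$. By Theorem 1(a) and (3), $L_i(s;m)\le\int_0^sx_i$. Integrating over $s$ gives $\Psi(m)\le\int v(\theta(\omega))\,d\omega$. Therefore
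$$\min_m\Psi(m)=\int v(\theta(\omega))\,d\omega. \tag{8}$$

(a) Choose $\Theta$ larger than every breakpoint of $v$, and let $m$ minimize $\Psi$. By (7) and (8), $S_m(\omega)$ attains $v(\theta(\omega))$ for almost every $\omega$. By right-continuity, it does so for every $\omega\in[0,1)$. Put
$$W_i=\frac1{\Theta(1-\tau_i)}\ \text{ if }\tau_i>0,\qquad W_i=0\ \text{ if }\tau_i=0, \tag{9}$$
with $1/0=\infty$.

Each $\lambda\ge1/\Theta$ equals $1/\theta(\omega)$ for some $\omega$, and then $\{W>\lambda\}=S_m(\omega)$ is optimal. For $0\le\lambda<1/\Theta$ we have $\{W>\lambda\}=S_m(0)$. The line $\theta H+C$ of this set lies on or above $v$ and touches it at $\Theta$, an interior point of the last linear piece. It therefore coincides with that piece. So $S_m(0)$ is optimal for all $\theta\ge\Theta$, and it also minimizes $H$.

(b) Take $\Theta=2K/\varepsilon$, and choose $\delta$ with $(1+K\Theta)\sqrt\delta=\varepsilon/2$. We use the following consequence of the ellipsoid method (Grötschel et al. 1988, Theorem 4.3.13). A convex $\Lambda$-Lipschitz function on $[0,1]^d$, given by an oracle for approximate values, can be minimized within $\delta$ in oracle time polynomial in $d$, $\log\Lambda$ and $\log(1/\delta)$. (To apply that theorem, extend the function to $\mathbb R^d$ by evaluating it at the nearest point of the cube and adding $\Lambda$ times the $\ell_1$ distance.)

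By this fact, Lemma 3, (7) and (8), we can compute in polynomial time nested sets $S(\omega)=\{\hat\tau>\omega\}$ whose regret
$$\rho(\omega)=\theta(\omega)H(S(\omega))+C(S(\omega))-v(\theta(\omega))\ \ge 0$$
has integral at most $\delta$. Order the cells by decreasing $\hat\tau_i$.

Let $\lambda=1/\theta(\omega_0)\ge1/\Theta$. Some $\omega$ within $\sqrt\delta$ of $\omega_0$ has $\rho(\omega)\le\sqrt\delta$. The regret of a fixed set is $K$-Lipschitz in $\theta$, so the regret of $S(\omega)$ at $\theta(\omega_0)$ is at most $(1+K\Theta)\sqrt\delta=\varepsilon/2$. Thus $S(\omega)$ is within $\varepsilon\lambda/2$ of $V(\lambda)$.

For $\lambda<1/\Theta$, use the set chosen for the price $1/\Theta$. Its excess over $V$ is $K$-Lipschitz in $\lambda$, and so is at most $\varepsilon/(2\Theta)+K/\Theta\le\varepsilon$. $\square$

The index also exists under the infinite-horizon discounted criterion used by Ayer et al. (2019).

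**Corollary 1.** *Theorem 2(a) holds for $T=\infty$ if $\sum_i(w_i+c_i)<\infty$.*

Under mild positivity assumptions, all optimal sets are nested, as in Whittle's definition of indexability.

**Proposition 1.** *Suppose Condition 1 holds, $T<\infty$, and all $w_i$, $q_a$ and $g_{t,a}(0)$ are positive. If $S$ is optimal at price $\lambda>0$ and $S'$ is optimal at price $\lambda'>\lambda$, then $S'\subseteq S$. In particular, the indices are unique.*

Without transmission, the problem at price $\lambda$ separates across patients, and Whittle's indices have the property in Theorem 2(a). So (9) extends Whittle's index. With transmission, the index of a cell depends on the parameters of all groups.

## 5. A Time-Invariant Index and Annual Budgets

The indices of §4 depend on the year and on the initial prevalence. In §5.1 we show that both dependencies disappear in the long run, and that the index then also solves the problem with a budget that rolls over. In §5.2 we consider budgets that do not.

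### 5.1. A Fixed Ranking of Groups

**Condition 2.** *The data $g$, $w$ and $c$ do not depend on the year, and $g_a(0)\ge\eta>0$ for every group $a$.*

The inequality holds if every group receives some infected admissions or faces some outside risk of infection. In this subsection, $K=\max\{1,\sum_aw_a,\sum_ac_a\}$, and $qu$ denotes the vector $(q_au_a)$.

**Lemma 4.** *Under Conditions 1 and 2, take two plans with arbitrary initial states and the same treated fractions $u_{t,a}/p_{t,a}$. In year $t$, their values of $p$, $u$ and $x$ differ by at most $(1-\eta)^t$ in each group. Treating a fixed set $S$ of groups every year leads to a unique equilibrium $x^S$, and $x^S\le x^{S'}$ if $S\supseteq S'$.*

For a set $S$ of groups, let $\bar H(S)$ and $\bar C(S)$ be the annual burden and spending at $x^S$. Put $\bar V(\lambda)=\min_S\{\bar H(S)+\lambda\bar C(S)\}$. The next lemma is the stationary counterpart of Theorem 1.

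**Lemma 5.** *Suppose Conditions 1 and 2 hold, and let $m\in[0,1]^n$. There are cutoffs $\tau^*\in[0,1]^n$ such that the lottery over equilibria $X^*(\omega)=x^{\{a:\tau_a^*>\omega\}}$ has expected treatment at most $m$ and satisfies the following.*

*(a) Let $X_t$ and $\tau_t$ come from the sweep that starts at $x_0=0$ and uses $m$ every year. Then, in each group and for all $s$ and $t\ge1$,*
$$0\le L_{X^*}(s)-L_{X_t}(s)\le(1-\eta)^t,\qquad|\tau_t-\tau^*|\le(1-\eta)^t/\eta .$$

*(b) Let $y$ and $u$ be step functions with values in $[0,1]^n$ such that $u\le g(y)$ and $\int u\le m$. If $z=g(y)-qu$ satisfies $z\preceq y$, then $X^*\preceq z$.*

**Theorem 3.** *Under Conditions 1 and 2, there are indices $W_a\in[0,\infty]$, depending only on $(g,q,w,c)$, with the following properties.*

*(a) Fix any $\lambda\ge0$, $x_0$ and $T$. Treating $\{a:W_a>\lambda\}$ every year brings $\sum_{t\le T}(w\cdot x_t+\lambda\,c\cdot u_t)$ within $2K(1+\lambda)/\eta$ of its minimum over all plans. In particular, this plan minimizes the long-run average.*

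*(b) Fix any $x_0$ and any annual budget $M>0$ that rolls over, so that a plan is feasible if $\sum_{s\le t}c\cdot u_s\le Mt$ for all $t$. The least long-run average burden is attained by a plan that uses only idle years and at most two consecutive sets of the form $\{W>\lambda\}$.*

*(c) Given $\varepsilon\in(0,1]$, one can compute an ordering of the groups such that, for every $\lambda\ge0$, some initial segment is within $\varepsilon(1+\lambda)$ of $\bar V(\lambda)$. For every $M>0$, some mixture of two initial segments is within $\varepsilon(1+K/M)$ of the optimum in (b). The time is polynomial in the input length, $1/\eta$ and $\log(1/\varepsilon)$.*

*Proof.* We first rank the equilibria. A lottery over equilibria has $z=y$, so Lemma 5(b) applies to it. Define $\Psi$ by (6), with groups in place of cells and $X^*$ in place of the sweep. The proofs of (7), (8) and Theorem 2(a) then go through with $\bar H$ and $\bar C$ in place of $H$ and $C$, and Lemma 5(b) in place of Theorem 1(a). We obtain indices such that $\{W>\lambda\}$ attains $\bar V(\lambda)$ for every $\lambda\ge0$.

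Next we show that every dynamic plan satisfies
$$\sum_{t=1}^T(w\cdot x_t+\lambda\,c\cdot u_t)\ \ge\ T\bar V(\lambda)-K(1+\lambda)/\eta. \tag{10}$$
Rerun the plan from $x'_0=\mathbf 1$ with the same treated fractions, obtaining $x'$ and $u'$. By Lemma 4, the left side changes by at most $K(1+\lambda)/\eta$.

Now treat the year as the scenario. For $\omega\in[\frac{t-1}T,\frac tT)$, put
$$y(\omega)=x'_{t-1},\qquad u(\omega)=u'_t,\qquad z(\omega)=x'_t .$$
The values of $z$ are those of $y$, except that $\mathbf 1$ is replaced by $x'_T$. Hence $z\preceq y$. Lemma 5(b), with $m=\int u$, gives a lottery over equilibria with expected prevalence at most $\int z$ and expected treatment at most $\int u$. The average cost of the rerun plan is therefore at least $\bar V(\lambda)$, which proves (10).

(a) By Lemma 4, the plan $\{W>\lambda\}$ costs at most $T\bar V(\lambda)+K(1+\lambda)/\eta$. Compare this with (10).

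(b) By (10), every feasible plan satisfies
$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}w\cdot x_t\ \ge\ \bar V(\lambda)-\lambda M\qquad\text{for all }\lambda\ge0. \tag{11}$$
Let $S_0\subset\dots\subset S_r$ be the distinct sets $\{W>\lambda\}$. The set $S_0$ is optimal at all large prices, so $\bar C(S_0)=0$.

If $\bar C(S_r)\le M$, put $S^-=S^+=S_r$ and $\alpha=\lambda=0$. Otherwise, let $k$ be the first index with $\bar C(S_k)>M$, and put $S^-=S_{k-1}$ and $S^+=S_k$. Let $\lambda$ be the common index of the groups in $S^+\setminus S^-$. By continuity, both sets are optimal at $\lambda$. Choose $\alpha$ with $(1-\alpha)\bar C(S^-)+\alpha\bar C(S^+)=M$. In both cases,
$$(1-\alpha)\bar H(S^-)+\alpha\bar H(S^+)=\bar V(\lambda)-\lambda M. \tag{12}$$

Proceed in rounds $j=1,2,\dots$. In round $j$, idle for $\lceil2K/(\eta M)\rceil$ years, treat $S^-$ for $j-\lfloor\alpha j\rfloor$ years, and then treat $S^+$ for $\lfloor\alpha j\rfloor$ years. At equilibrium costs, cumulative spending in the last two phases would never exceed their cumulative budget. By Lemma 4, transients add at most $2K/\eta$, which the idle years have saved. So the plan is feasible.

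The burden of round $j$ is $j$ times (12) plus a bounded term. There are $O(\sqrt T)$ rounds by year $T$, each of length $O(\sqrt T)$. The average burden therefore converges to (12), which matches (11).

(c) Choose $\Theta$ and $\delta$ as in Theorem 2(b). Let $\Psi_t$ be $\Psi$ with $X_t$ from Lemma 5(a) in place of $X^*$. It is convex by Theorem 1(b), Lemma 3 applies to it, and $|\Psi_t-\Psi|\le K\Theta(1-\eta)^t$. Minimize $\Psi_t$ and order the groups by the year-$t$ cutoffs. Up to rounding, these are within $(1-\eta)^t/\eta$ of $\tau^*$.

Moving each cutoff by $\delta'$ changes the integrated regret by at most $nK(1+\Theta)\delta'$. So some $t=O(\eta^{-1}\log(2nK/(\eta\varepsilon)))$ makes the integrated regret at most $\delta$. The first claim now follows as in Theorem 2(b).

For the second claim, minimize $\bar H$ over mixtures of initial segments, including the empty one, subject to $\bar C\le M$. A basic solution of this linear program uses at most two segments, and the construction in (b) implements it. By duality, its value is
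$$\max_{\lambda\ge0}\Big[\min_{\text{segments }S}\{\bar H(S)+\lambda\bar C(S)\}-\lambda M\Big].$$
The bracket is nonnegative at $\lambda=0$ and at most $K-\lambda M$, so the maximum occurs at some $\lambda\le K/M$. The claim follows from (11). $\square$

### 5.2. Strict Annual Caps and Limits of the Approach

A *strict cap* requires $\sum_ac_{t,a}u_{t,a}\le M_t$ in each year separately. The next result shows that neither rollover nor inequality (1) can simply be dropped.

**Proposition 2.** *(a) Under Conditions 1 and 2 with a constant strict cap, it is NP-hard to compute the largest possible reduction in long-run average burden. Under the Exponential Time Hypothesis, this reduction cannot be approximated within any constant factor in polynomial time.*

*(b) If (1) is dropped and the rest of Conditions 1 and 2 is kept, the long-run problem at a given price is NP-hard. This holds even if every component of $g$ is concave.*

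Strict caps remain nearly tractable when many separate facilities share them. By Theorem 1, the best lottery that meets the caps in expectation is the sweep of a solution to the convex program
$$\min_{m\in[0,1]^{nT}}\ \sum_iw_iL_i(1;m)\qquad\text{subject to }\sum_ac_{t,a}m_{t,a}\le M_t\text{ for all }t. \tag{13}$$
A standard rounding argument (Aubin and Ekeland 1976) then gives the following.

**Corollary 2.** *Suppose Condition 1 holds and the groups form facilities with no transmission or movement between facilities. From a solution of (13), one obtains a plan that meets every strict cap. Its burden exceeds the optimum by at most $T$ times the largest untreated burden of a single facility.*

## 6. Policy Implications for Injection Drug Users

Ayer et al. (2019) find that reinfection after release argues against giving priority to IDUs with advanced disease. Our index shows that the source of reinfection matters.

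Consider a single group with $q=c=1$, weight $w>0$ and
$$g(x)=\gamma+r\big[1-(1-x)e^{-z-Bx}\big].$$
Here $r\in(0,1)$ is the share that stays each year, and $\gamma\in(0,1-r]$ represents infected admissions. The parameter $z\ge0$ is the force of infection from people the program cannot reach, and $B\ge0$ is the transmission rate inside the group.

Let $\bar x$ be the untreated equilibrium. One additional cure at $\bar x$ is worth
$$W^{\rm marg}=w\big(1+g'(\bar x)+g'(\bar x)^2+\cdots\big)=\frac{w}{1-g'(\bar x)} .$$
This is the value given by a calibration at the untreated prevalence, even if it counts all reinfections and all prevented infections.

**Proposition 3.** *In this example, the index of Theorem 3 is*
$$W=\frac{w\bar x}{g(0)}=\frac w{1-\sigma},\qquad\text{where }\sigma=\frac{g(\bar x)-g(0)}{\bar x}.$$
*It is nonincreasing in $z$ and nondecreasing in $B$. Moreover $W\ge W^{\rm marg}$, and the ratio $W/W^{\rm marg}$ can be arbitrarily large.*

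Thus reinfection from outside the program lowers the group's priority, in line with Ayer et al. (2019). Transmission inside a group that can be treated as a whole raises it. The correct index uses the chord of $g$, whereas calibration uses its tangent.

For illustration, take $\gamma=0.02$, $r=0.9$ and $z=0$. With $B=0$, both values equal $10w$. With $B=1$, the marginal value falls to about $1.7w$, while the index rises to about $44w$.

## 7. Discussion and Conclusion

Priority indices are usually justified by independence between patients. For a curable infection, monotone transmission with diminishing increments is enough. Under this condition, a global optimum at each price is described by one ranking and can be found efficiently. In the time-invariant model, the long-run ranking needs no adjustment for capacity if funds roll over.

The results have several limitations. First, the model is deterministic, so it describes large groups and omits chance extinction. Second, costs are linear. Third, (2) takes the size of each exposed group as given. It covers fibrosis progression without reinfection, as in Ayer et al. (2019), and reinfection among types that do not depend on past infection. It does not cover liver damage carried from one infection to the next. That feature introduces products of prevalences, like those in the proof of Proposition 2(b). Finally, the budget result concerns the long-run average and may require long periods of saving. We have not calibrated the model to prison data.

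## Appendix A. Proofs of Analytical Results

**Proof of Lemma 1.** The function $g(X)$ is nondecreasing because $g$ is monotone. Fix a component $f$ of $g$. The values of $X$ form a chain. Choose a path from $0$ to $\mathbf 1$ through all of them, made of finitely many segments that each raise one coordinate. Let $\psi_b(z)$ be the total increase in $f$ over those parts of the path on which coordinate $b$ is rising from $0$ to $z$.

Each $\psi_b$ is nondecreasing and Lipschitz. For $z<z'<1$, its small forward increments at $z$ and $z'$ are increments of $f$ in direction $b$ at two ordered points of the path. By (1), the first is at least the second. Hence $\psi_b$ is concave.

We claim that
$$f(\xi)\ge f(0)+\sum_b\psi_b(\xi_b)\qquad\text{for all }\xi\in[0,1]^n, \tag{14}$$
with equality on the path. Equality on the path follows by telescoping. For general $\xi$, replace each point of the path by its componentwise minimum with $\xi$. The new path runs from $0$ to $\xi$. It moves exactly when the old path raises a coordinate $b$ that is still below $\xi_b$. It then moves by the same amount, from a lower point. By (1), $f$ gains at least as much on each such move, which proves (14).

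Let $0\le\varphi\le1$ with $\int\varphi=s$. By (14), (3) and the monotonicity of $\psi_b$,
$$\int\varphi f(y)\ \ge\ sf(0)+\sum_b\int_0^s\psi_b(y_b^\uparrow).$$
Let $\zeta_b(\omega)$ be the right derivative of $\psi_b$ at $y_b^\uparrow(\omega)$, using the left derivative at $1$. It is a nonnegative, nonincreasing step function. So $\zeta_b\mathbf 1_{[0,s)}$ is a nonnegative combination of indicators of intervals $[0,s')$. By concavity and $X_b\preceq y_b$,
$$\int_0^s\big[\psi_b(X_b)-\psi_b(y_b^\uparrow)\big]\le\int_0^s\zeta_b\,(X_b-y_b^\uparrow)\le0 .$$
Therefore
$$\int\varphi f(y)\ge sf(0)+\sum_b\int_0^s\psi_b(X_b)=\int_0^sf(X).$$
Minimizing over $\varphi$ gives $f(X)\preceq f(y)$. $\square$

**Proof of Lemma 2.** The function $X$ equals $(1-q)P$ before $\tau$ and $P$ from $\tau$ on, so it is nondecreasing. Also $\int_0^sU=\min\{L_P(s),m\}$, which gives $\int U\le m$ and (5).

Let $0\le\varphi\le1$ with $\int\varphi=s$. Then $\int\varphi u\le\min\{\int\varphi p,m\}$. Since $\Gamma$ is nondecreasing,
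$$\int\varphi\,(p-qu)\ge\Gamma\Big(\int\varphi p\Big)\ge\Gamma(L_P(s))=L_X(s).\qquad\square$$

**Proof of Lemma 3.** Apply (4) to two nonnegative inputs $(P,m)$ and $(P',m')$, not necessarily monotone. If $\tau<\tau'$, then $\int_0^\tau P=m$, and so
$$\int_\tau^{\tau'}P'\le m'-m+\int_0^\tau(P-P'). \tag{15}$$
It follows in all cases that
$$\|U-U'\|_1\le2\|P-P'\|_1+|m-m'|,\qquad\|X-X'\|_1\le3\|P-P'\|_1+|m-m'| .$$
Let $D_t$ be the largest $L^1$ distance between two sweeps over the groups in year $t$. Then $D_0=0$ and $D_t\le3n\ell D_{t-1}+\|m-m'\|_\infty$. This gives the Lipschitz bound.

Each year adds at most $n$ breakpoints, so a sweep needs at most $T(nT+1)$ evaluations of the maps $g_t$. Round all values and cutoffs to $k$ bits. The same recursion shows that the computed functions are within $O(2^{-k}(3n\ell)^T)$ of the exact sweep. They are equally close to the exact trajectories of the plans $\{\hat\tau>\omega\}$, because errors in simulating a fixed plan grow by a factor of at most $n\ell$ per year. So $k=O(T\log(3n\ell)+\log(1/\delta))$ suffices. $\square$

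**Proof of Corollary 1.** Let $W^{(T)}$ be indices for the problem truncated at year $T$. By a diagonal argument, along a subsequence $W_i^{(T)}\to W_i\in[0,\infty]$ for every cell $i$. The truncated objectives converge uniformly over plans. In particular, the infinite-horizon objective is continuous under cellwise convergence of sets.

If $\lambda$ is not one of the countably many $W_i$, then $\{W^{(T)}>\lambda\}\to\{W>\lambda\}$ cellwise, so the limit is optimal. For any other $\lambda$, take such prices $\lambda'\downarrow\lambda$ and note that $\{W>\lambda'\}\to\{W>\lambda\}$. $\square$

**Proof of Proposition 1.** Put $\theta=1/\lambda>\theta'=1/\lambda'$. Consider the lottery that follows $S$ on $[0,\frac12)$ and $S'$ on $[\frac12,1)$. Among all lotteries, it minimizes
$$\sum_iw_i\Big[(\theta-\theta')\int_0^{1/2}x_i+\theta'\int_0^1x_i\Big]+\sum_ic_i\int_0^1u_i .$$
By Theorem 1(a), the sweep of $m=\int u$ makes no term larger. So every term is unchanged. In particular, $L_{X_i}(\frac12)=x_i^S/2$, where the superscript refers to the plan $S$.

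Suppose $i\in S'\setminus S$. Then $m_i>0$ and $x_i^S=p_i^S>0$. By (5) and $P_i\preceq p_i$,
$$L_{X_i}(\tfrac12)\le\Gamma(p_i^S/2)<p_i^S/2=x_i^S/2,$$
a contradiction.

If two systems of indices had $W_i<W'_i$, prices with $W_i<\lambda<\lambda'<W_i'$ would contradict the inclusion just proved. $\square$

**Proof of Lemma 4.** By (1) and continuity, $\kappa\mapsto g(\kappa x)$ is concave on $[0,1]$. Hence
$$g(\kappa x)\ge\kappa g(x)+(1-\kappa)\eta\mathbf 1. \tag{16}$$
Put $\kappa_t=1-(1-\eta)^t$, so that $\kappa_0=0$ and $\kappa_{t+1}=\kappa_t+(1-\kappa_t)\eta$.

Suppose $x_t\ge\kappa_tx'_t$, which holds for $t=0$. By (16) and $g\le\mathbf 1$, we get $p_{t+1}\ge\kappa_{t+1}p'_{t+1}$. The treated fractions agree, so the same inequality holds for $u_{t+1}$ and $x_{t+1}$. Exchanging the two plans gives the stated bound.

For a fixed set $S$, an equilibrium exists by Brouwer's theorem. The bound shows that it is unique and attracts every trajectory. Running $S$ and $S'$ from the same state and using monotonicity gives $x^S\le x^{S'}$. $\square$

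**Proof of Lemma 5.** For $\tau\in[0,1]^n$, put $X^\tau(\omega)=x^{\{a:\tau_a>\omega\}}$. By Lemma 4, this step function is nondecreasing. Map $\tau$ to the vector of cutoffs that (4) assigns to $g(X^\tau)$ and $m$. The function $g(X^\tau)$ depends continuously on $\tau$ in $L^1$ and is at least $\eta$. By (15), the map is continuous.

Brouwer's theorem gives a fixed point $\tau^*$. Put $X^*=X^{\tau^*}$ and $P^*=g(X^*)$. Applying (4) to $P^*$ returns $X^*$. So the expected treatment is at most $m$, and $L_{X^*}=\Gamma(L_{P^*})$ in each group.

(a) Since $X_0=0\preceq X^*$, Lemma 1 and (5) give $P_t\preceq P^*$ and $X_t\preceq X^*$ for all $t\ge1$.

For the reverse direction, suppose that $L_{X_t}(s)\ge L_{X^*}(\kappa_ts)$ for all $s$ and all groups. This holds for $t=0$. The function $\tilde X(\omega)=\kappa_tX^*(\kappa_t\omega)$ is nondecreasing and has Lorenz curve $L_{X^*}(\kappa_ts)$, so $\tilde X\preceq X_t$. By Lemma 1, (16) and $P^*\le\mathbf 1$,
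$$L_{P_{t+1}}(s)\ \ge\ \int_0^sg(\tilde X)\ \ge\ L_{P^*}(\kappa_ts)+(1-\kappa_t)\eta s\ \ge\ L_{P^*}(\kappa_{t+1}s).$$
Applying $\Gamma$ gives $L_{X_{t+1}}(s)\ge L_{X^*}(\kappa_{t+1}s)$, which completes the induction.

These Lorenz curves are $1$-Lipschitz. So those of $X_t$ and $P_t$ are within $(1-\eta)^t$ of those of $X^*$ and $P^*$. The bound on the cutoffs follows from (15), because $P_t$ and $P^*$ are at least $\eta$.

(b) We have $X_0=0\preceq y$. If $X_t\preceq y$, then Lemmas 1 and 2 give $X_{t+1}\preceq z\preceq y$. Hence $X_t\preceq z$ for all $t\ge1$, and (a) gives $X^*\preceq z$. $\square$

**Proof of Proposition 2.** Given a graph, create one group for each vertex and one for each edge. Vertex groups have $g_a\equiv1$, $q_a=c_a=1$ and $w_a=0$, so that $x_a=1-u_a$. Edge groups have $q=c=0$.

(a) Give the edge $\{a,b\}$ weight $2$ and the map $\frac12+\frac12\min\{1,x_a+x_b\}$. Conditions 1 and 2 hold with $\eta=\frac12$. Let the cap be an integer $k$. Treatment $u$ in one year lowers the next year's burden by
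$$\sum_{\{a,b\}}(u_a+u_b-1)^+$$
and has no other effect on the burden. This function is convex, so its maximum over $\{0\le u\le\mathbf 1,\ \sum_a u_a\le k\}$ is attained at a 0–1 vector. The optimal reduction is thus the largest number of edges induced by $k$ vertices.

Computing this number is NP-hard, since it decides whether the graph has a $k$-clique. Manurangsi (2017) shows that, under the Exponential Time Hypothesis, it cannot be approximated in polynomial time within a factor $N^{1/(\log\log N)^{c_0}}$ on $N$-vertex graphs, for some constant $c_0>0$.

(b) Give the edge $\{a,b\}$ weight $4$ and the map $\frac12+\frac12\phi(x_a,x_b)$, where $\phi$ is either the product or the minimum. The latter is concave. At price $1$, the least long-run average cost is twice the number of edges plus the minimum over the unit cube of
$$\sum_a(1-x_a)+2\sum_{\{a,b\}}\phi(x_a,x_b).$$
This expression is concave in each coordinate, so it has a 0–1 minimizer. An edge with no treated endpoint costs $2$, while treating an endpoint costs $1$. The minimum is therefore the size of a smallest vertex cover, which is NP-hard to compute. $\square$

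**Proof of Corollary 2.** The value of (13) is a lower bound on the burden under strict caps. Restricting the optimal sweep to each of the $F$ facilities gives at most $nT+1$ plans per facility. Minimize expected burden over separate mixtures of these plans, subject to the $T$ caps in expectation.

The value of this linear program is at most that of (13). It has $F+T$ constraints besides nonnegativity, and every facility needs at least one positive variable. A basic optimal solution therefore mixes in at most $T$ facilities. Leave those facilities untreated. The resulting plan meets every cap, and its burden rises by at most their untreated burden. $\square$

**Proof of Proposition 3.** The untreated equilibrium has burden $w\bar x$ and no spending. The treated equilibrium has no burden and spending $g(0)$. Hence $W=w\bar x/g(0)$, and $\bar x=g(\bar x)$ gives the second formula.

The map $g$ is nondecreasing in $B$ and $z$, and so is $\bar x$. Since $g(0)$ does not depend on $B$, the index is nondecreasing in $B$. Next,
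$$\sigma=re^{-z}\,\frac{1-(1-\bar x)e^{-B\bar x}}{\bar x}.$$
The numerator is concave in $\bar x$ and vanishes at $0$, so the fraction is nonincreasing in $\bar x$. Hence $\sigma$ and $W$ are nonincreasing in $z$.

Concavity of $g$ gives $g'(\bar x)\le\sigma<1$, and so $W\ge W^{\rm marg}$. Finally, take $z=0$ and let $B\to\infty$. Since $\bar x\ge\gamma$, we have $\bar x\to\gamma+r$ and $g'(\bar x)\to0$. Thus $W/W^{\rm marg}\to1+r/\gamma$, which is unbounded as $\gamma\to0$. $\square$
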